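# The effect of an estimated error density on the $L_p$-risk in nonparametric deconvolution

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A density on the real line is to be recovered from $n$ observations with additive errors, whose law is known only through $N$ further observations of errors alone. Neumann (1997) found the minimax rate of the $L_2$-risk. We determine the minimax rate of the $L_p$-risk, $1<p\le\infty$, over balls of the Besov space $B^\beta_{p,q}(\mathbb R)$. Error characteristic functions whose modulus is bounded below by a multiple of $(1+|\omega|)^{-\alpha}$ are treated for every $\alpha>0$. Those of exactly this order are treated under a restriction on $\alpha$, which $\alpha>1$ always meets. At one critical value of $\beta$ a logarithmic gap may remain. The exponent of $N$ depends on $p$, and for $p>2$ it can differ between the two error classes.

*2020 Mathematics Subject Classification.* Primary 62G07; secondary 62G20.
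*Key words and phrases.* Deconvolution, unknown error density, minimax rates, $L_p$-risk, Wiener algebra.

## 1. Introduction

For a known error density whose characteristic function decays like $|\omega|^{-\alpha}$, the rates of deconvolution are well understood for many losses. Fan (1991, 1993) treated the pointwise risk and the $L_p$-risk on an interval. On the whole line, Lounici and Nickl (2011) dealt with the supremum norm, and Rebelles (2016) and Lepski and Willer (2017, 2019) with the $L_p$-norms.

Less is known when the error density must be estimated from a separate sample of size $N$, as in Diggle and Hall (1993). For densities of Sobolev smoothness $\beta$, Neumann (1997) showed that the root of the minimax $L_2$-risk is of order

$$n^{-\beta/(2\beta+2\alpha+1)}+N^{-\beta/(2\alpha)}+N^{-1/2}.\tag{1.1}$$

Johannes (2009) extended the analysis to Sobolev norms and general source conditions. Data-driven estimators are due to Comte and Lacour (2011), to Kappus and Mabon (2014) and, on the circle, to Johannes and Schwarz (2013). These results concern Hilbert norms.

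For the supremum norm, upper bounds were obtained by Dattner, Reiß and Trabs (2016) and by Kato and Sasaki (2018). The latter authors reach the known-error rate on Hölder classes with $\beta>1/2$, under additional regularity conditions, when $N$ exceeds $n^{(2\alpha+2\beta)/(2\alpha+2\beta+1)}$ by a logarithmic factor. We know of no earlier result giving the optimal dependence on $N$ for an $L_p$-risk on the line with $p\neq2$.

In this paper we find this dependence when loss and smoothness are both measured in $L_p$, $1<p\le\infty$. Let $1/p+1/p'=1$. The two terms in $N$ in (1.1) have to be replaced by

$$N^{-\beta/(2\alpha+\beta|2-p'|+\kappa)}+N^{-1/\max\{2,p'\}}.\tag{1.2}$$

If the modulus of the error characteristic function is only bounded from below, then $\kappa=|1-2/p|$. If it is bounded from both sides and $\alpha$ exceeds a threshold $\alpha_p\le1$, then $\kappa=(2/p-1)_+$, and for $p=\infty$ the first term contains $N/\log N$ in place of $N$. Our bounds agree up to constants, except possibly for a logarithmic factor when the two exponents in (1.2) coincide.

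Thus (1.1) is special to $p=2$. The reason is that a lower bound on the modulus of a Fourier transform controls the inverse convolution operator in $L_2$, but not in $L_p$. In the Wiener algebra this is known as the failure of norm-controlled inversion; see Nikolski (1999) and Ohrysko (2026). Our main step is to produce an extreme form of this failure among the admissible error densities.

## 2. A regularized estimator and its $L_p$-risk

We observe

$$Y_j=X_j+\varepsilon_j\quad(j=1,\dots,n),\qquad \varepsilon_j^*\quad(j=1,\dots,N),$$

where the variables $X_j\sim f_X$ and $\varepsilon_j,\varepsilon_j^*\sim f_\varepsilon$ are all independent. Write $\tilde f(\omega)=\int e^{i\omega x}f(x)\,dx$, and call the support of $\tilde f$ the spectrum of $f$. Put $\varphi_\varepsilon=\tilde f_\varepsilon$, and let $\widehat\varphi_Y$ and $\widehat\varphi_\varepsilon$ be the empirical characteristic functions of the two samples.

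Fix a smooth even function $K$ with $I_{[-1,1]}\le K\le I_{[-2,2]}$. Let $\Delta_0$ be the Fourier multiplier with symbol $K$, and $\Delta_j$, $j\ge1$, the one with symbol $K(2^{-j}\omega)-K(2^{1-j}\omega)$. For $\beta,L>0$, $1<p\le\infty$ and $1\le q\le\infty$, define the Besov class

$$\mathcal F_X=\Big\{f\ \Big|\ f\text{ density},\ \big\|(2^{j\beta}\|\Delta_jf\|_p)_{j\ge0}\big\|_{\ell_q}\le L\Big\}.$$

Up to equivalence of norms, $p=q=2$ gives Neumann's class and $p=q=\infty$ gives a Hölder–Zygmund class. Let $\alpha>0$, $\gamma(\omega)=(1+|\omega|)^{-\alpha}$ and $0<d<1<D$. We use both of Neumann's error classes,

$$\widetilde{\mathcal F}_\varepsilon=\{f\mid f\text{ density},\ |\tilde f|\ge d\gamma\},\qquad \mathcal F_\varepsilon=\{f\mid f\text{ density},\ d\gamma\le|\tilde f|\le D\gamma\}.$$

Put $\alpha_p=1$ for $p<2$, $\alpha_2=0$, and $\alpha_p=\max\{1/2,1-2/p\}$ for $p>2$. We assume $f_\varepsilon\in\mathcal G$ in one of two settings:

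**(I)** $\mathcal G=\widetilde{\mathcal F}_\varepsilon$, $\alpha>0$, and $\kappa:=|1-2/p|$;

**(II)** $\mathcal G=\mathcal F_\varepsilon$, $\alpha>\alpha_p$, and $\kappa:=(2/p-1)_+$.

Define

$$r_-=\min\{2,p'\},\qquad r_+=\max\{2,p'\},\qquad \nu=2\alpha+\kappa-\beta r_-,\qquad \nu_+=\max\{\nu,0\}.$$

The upper bound needs a condition at the critical smoothness:

**(A)** if $\nu=0$, then $p<\infty$ and $q\le r_-$.

Let $\bar n=n/\log n$ if $p=\infty$, and $\bar n=n$ otherwise. Let $\bar N=N/\log N$ if (II) holds with $p=\infty$ and $\nu>0$, and $\bar N=N$ otherwise. Positive constants $c,C$ depend only on $\alpha,\beta,p,q,L,d,D,K$ and on fixed auxiliary parameters. Throughout, $n$ and $N$ exceed such a constant.

With $\widehat\psi=I(|\widehat\varphi_\varepsilon|\ge N^{-1/2})/\widehat\varphi_\varepsilon$, Neumann's estimator is

$$\widehat f_X(x)=\frac1{2\pi}\int e^{-i\omega x}K(\omega/\lambda)\widehat\psi(\omega)\widehat\varphi_Y(\omega)\,d\omega .$$

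For $p\ge2$ we take $f_X^*=\widehat f_X$. For $p<2$ we take as $f_X^*$ the $L_2$-projection of $\widehat f_X$ onto the closed convex set $\{g\in L_2\mid\|g\|_1\le C_K\}$. Here $C_K$ is the $L_1$-norm of the inverse Fourier transform of $K$.

We quote the following bound.

**Lemma 2.1** (Neumann 1997, Lemma 2.1). *With a universal constant $C$,*

$$E|\varphi_\varepsilon(\omega)\widehat\psi(\omega)-1|^2\le C\min\{1,N^{-1}|\varphi_\varepsilon(\omega)|^{-2}\}.$$

In setting (II) with $p>2$, a bound at single frequencies is not enough. Let $Z[g]$ be the function with Fourier transform $(\varphi_\varepsilon\widehat\psi-1)\tilde g$. Put $\ell(\mu)=1$ for $p<\infty$ and $\ell(\mu)=1+\log\mu$ for $p=\infty$.

**Lemma 2.2.** *Assume* (II), *$p>2$ and $0<\theta<1$. If $g\in L_2$ is real with spectrum in $[-2\mu,2\mu]$, where $1\le\mu^{2\alpha}\le N^\theta$, then*

$$E\|Z[g]\|_p^2\le C\ell(\mu)N^{-1}\int|\tilde g|^2\gamma^{-2}.$$

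These lemmas lead to the risk bound.

**Theorem 2.1.** *Assume* (A) *and either* (I) *or* (II). *Let $\lambda$ be the largest power of two not exceeding $\min\{\bar n^{1/(\beta r_++2\alpha+1)},\bar N^{1/(\beta r_++\nu_+)}\}$. Then*

$$\sup_{f_X\in\mathcal F_X,\,f_\varepsilon\in\mathcal G}E\|f_X^*-f_X\|_p^2\le C\lambda^{-2\beta}.$$

## 3. Optimality of the estimator in Besov classes

We bound the minimax risk

$$\mathcal R_{n,N}(\mathcal G)=\inf_{\overline f_X}\ \sup_{f_X\in\mathcal F_X,\,f_\varepsilon\in\mathcal G}\big(E\|\overline f_X-f_X\|_p^2\big)^{1/2}$$

from below, separately in $N$ and in $n$.

### 3.1. The price of not knowing the error density

From Neumann (1997) we take the idea of perturbing $f_X$ and $f_\varepsilon$ together, so that $f_X*f_\varepsilon$ stays fixed. What is new is the choice of the densities being perturbed.

The following heuristic explains that choice. At frequency $\lambda$, a member of $\mathcal F_X$ can oscillate with full relative amplitude on about $A=\lambda^{1+\beta p'}$ cells of width $1/\lambda$. Passing between the $\ell_2$- and $\ell_p$-norms in dimension $A$ can cost a factor $A^{|1/2-1/p|}$. The relative error of $\widehat\varphi_\varepsilon$ is about $N^{-1/2}\lambda^\alpha$. Equating the product of these two quantities to one gives the first exponent of (1.2) in setting (I). The next lemma will show that the whole factor can be lost.

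We identify a summable sequence $v=(v_j)_{j\in\mathbb Z}$ with the function $v(z)=\sum v_jz^j$ on $|z|=1$. We write $|v|_s$ for the $\ell_s$-norm of the coefficients and $|v|_*=\sup_{|z|=1}|v(z)|$.

**Lemma 3.1.** *Let $0<\eta\le1/8$ and $\theta>0$. There is $c_*>0$ such that, for every real $B\ge1$, there are real polynomials $u,\Pi$ of degree at most $B-1$ for which, with $R=1/(1-u)$,*

$$|u|_*\le\eta,\qquad |u|_1\le B^\theta,\qquad|\Pi|_\infty\le B^{-1/2},\qquad\Big|\sum_jR_j\Pi_j\Big|\ge c_*.$$

*Moreover, for $1\le s\le2$, integers $l\ge0$ and every $y$ supported on at most $B$ consecutive integers,*

$$|R|_s\ge c_*B^{1/s-1/2},\qquad |yR^l|_s\le2^lB^{1/s-1/2}|y|_2.\tag{3.1}$$

Since $|u|_1$ is at most a small power of $B$, we can build $u$ into an error density. Nevertheless, division by $1-u$ spreads a spike over about $B$ cells, and it turns the flat sequence $\Pi(1/z)$ into one containing a spike. We use the first effect for $p<2$ and the second for $p\ge2$.

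**Theorem 3.1.** *Assume* (I) *or* (II). *Then, uniformly in $n$,*

$$\mathcal R_{n,N}(\mathcal G)\ge c\,\bar N^{-\beta/(\beta r_++\nu_+)}.$$

### 3.2. Minimax rates in both sample sizes

The formula $\gamma(\omega)=\Gamma(\alpha)^{-1}\int_0^\infty e^{-t|\omega|}t^{\alpha-1}e^{-t}\,dt$ shows that $\gamma$ is the Fourier transform of a mixture $f_\gamma$ of Cauchy densities. This density belongs to both error classes.

The next bound is essentially due to Lounici and Nickl (2011) and Lepski and Willer (2017). We include a short proof because their assumptions differ from ours.

**Theorem 3.2.** *For every $\alpha>0$, uniformly in $N$,*

$$\mathcal R_{n,N}(\{f_\gamma\})\ge c\,\bar n^{-\beta/(\beta r_++2\alpha+1)}.$$

Theorems 2.1, 3.1 and 3.2 together give our main result.

**Theorem 3.3.** *Let $\beta>0$, $1<p\le\infty$ and $1\le q\le\infty$. Assume* (A) *and either* (I) *or* (II). *Then*

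$$\mathcal R_{n,N}(\mathcal G)\asymp\bar n^{-\frac{\beta}{\beta\max\{2,p'\}+2\alpha+1}}+\bar N^{-\frac{\beta}{2\alpha+\beta|2-p'|+\kappa}}+N^{-\frac1{\max\{2,p'\}}},$$

*and the estimator of Theorem 2.1 attains this rate.*

For $p=q=2$ the assumptions hold for all $\alpha,\beta>0$, and we recover (1.1). Comparing the terms gives the size required of the error sample.

**Corollary 3.1.** *Under the assumptions of Theorem 3.3, $\mathcal R_{n,N}(\mathcal G)$ has the order of its first term along a sequence $N=N(n)$ if and only if*

$$\liminf_{n\to\infty}\ \bar N\,\bar n^{-(\beta r_++\nu_+)/(\beta r_++2\alpha+1)}>0.$$

*Remark 1.* Consider the supremum norm over a Hölder class in setting (II), so that $\alpha>1$. For $\beta<2\alpha$ the rate is

$$(\log n/n)^{\beta/(2\alpha+2\beta+1)}+(\log N/N)^{\beta/(2\alpha+\beta)}.$$

For $\beta>2\alpha$ the second term is replaced by $N^{-1/2}$. The elbow therefore lies at $\beta=2\alpha$, whereas in $L_2$ it lies at $\beta=\alpha$. Up to logarithms, the required $N$ is $n^{\max\{2\alpha+\beta,2\beta\}/(2\alpha+2\beta+1)}$. This is smaller by a power of $n$ than the sufficient size in Kato and Sasaki (2018).

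*Remark 2.* If (A) fails, the lower bounds remain valid, and the proof of Theorem 2.1 bounds the root risk with an extra factor of at most $C(\log N)^{3/2}$. We do not determine the rate for $\mathcal F_\varepsilon$ when $\alpha\le\alpha_p$, and we do not study a data-driven choice of $\lambda$. Our lower bounds use densities spread over growing intervals. They make no claim about subclasses with tail conditions or with bounds on $\varphi_\varepsilon'$.

## 4. Proofs

We repeatedly use Nikolskii's inequality. If $g$ has spectrum in $[-2\mu,2\mu]$, then, with an absolute constant,

$$\|g\|_t\le C\mu^{1/s-1/t}\|g\|_s,\qquad1\le s\le t\le\infty.\tag{4.1}$$

**Lemma 4.1.** *Let $p\ge2$ and $\theta<1$. Let $\xi_1,\dots,\xi_n$ be i.i.d. with a density $f$ satisfying $\|f\|_{p/2}\le C_0$. If $H\in L_2$ is real with spectrum in $[-2\mu,2\mu]$, $1\le\mu\le n^\theta$, then for every $\mathcal I\subset\{1,\dots,n\}$*

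$$E\Big\|n^{-1}\sum_{j\in\mathcal I}\{H(\cdot-\xi_j)-H*f\}\Big\|_p^2\le C\ell(\mu)n^{-1}\|H\|_2^2.$$

*Proof.* For independent centred $\zeta_j$ and $s\ge2$, Rosenthal's inequality in the form of Pinelis (1994) gives, with an absolute constant,

$$\Big(E\Big|\sum\zeta_j\Big|^s\Big)^{1/s}\le C\Big\{\sqrt s\Big(\sum E\zeta_j^2\Big)^{1/2}+s\Big(\sum E|\zeta_j|^s\Big)^{1/s}\Big\}.$$

Call the random function in the lemma $F$. Apply the inequality at every point and integrate. Then Young's inequality and (4.1) yield

$$\begin{aligned}(E\|F\|_s^s)^{1/s}&\le C\big\{\sqrt{s/n}\,\|H^2*f\|_{s/2}^{1/2}+sn^{1/s-1}\|H\|_s\big\}\\&\le Cn^{-1/2}\|H\|_2\big\{\sqrt s\,\|f\|_{s/2}^{1/2}+s(\mu/n)^{1/2-1/s}\big\}.\end{aligned}$$

For $p<\infty$ take $s=p$. For $p=\infty$ take $s=4+\log\mu$. Then $\|F\|_\infty\le C\|F\|_s$ by (4.1), $\|f\|_{s/2}\le\max\{1,C_0\}$, and $s(\mu/n)^{1/4}\le C$. □

**Proof of Lemma 2.2.** Let $|\omega|\le2\mu$, and put

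$$\zeta_j=e^{i\omega\varepsilon_j^*}-\varphi_\varepsilon(\omega),\qquad U=(N\varphi_\varepsilon)^{-1}\sum_{j=1}^N\zeta_j.$$

We have $N|\varphi_\varepsilon|^2\ge cN^{1-\theta}\ge4$. Fix an integer $k\ge2/(1-\theta)$ and write

$$\varphi_\varepsilon\widehat\psi-1=\sum_{l=1}^{k-1}(-U)^l+\rho.$$

Expand $U^l$ as a sum over $l$-tuples of indices. Let $U_l'$ collect the tuples with distinct entries, and let $U_l''=U^l-U_l'$.

(i) *The remainder.* If $|U|\le1/2$, then $|\widehat\varphi_\varepsilon|\ge N^{-1/2}$, so $\varphi_\varepsilon\widehat\psi=1/(1+U)$ and $|\rho|\le2|U|^k$. Otherwise

$$|\rho|\le N^{1/2}+\sum_{l=0}^{k-1}|U|^l\le CN^{1/2}|U|^k.$$

Since $E|U|^{2k}\le C(N|\varphi_\varepsilon|^2)^{-k}\le CN^{-2}$, we get $E|\rho|^2\le CN^{-1}$.

(ii) *Repeated indices.* A term of $E|U_l''|^2$ vanishes unless every index occurs at least twice among its $2l$ indices. There are $O(N^{l-1})$ terms with fewer than $l$ distinct indices. In the other $O(N^l)$ terms every index occurs exactly twice. The repetition within the first tuple then produces the factor

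$$E\zeta_1^2=\varphi_\varepsilon(2\omega)-\varphi_\varepsilon(\omega)^2=O(\gamma(\omega)).$$

As $N^{-1}\le C\gamma(\omega)$, it follows that

$$E|U_l''|^2\le C(N|\varphi_\varepsilon|^2)^{-l}(N^{-1}+\gamma)\le CN^{-1}\gamma^{-1}.$$

Because $\alpha>1-2/p$, the Sobolev inequality $\|h\|_p^2\le C\int|\tilde h|^2\gamma^{-1}$ holds. Hence $\rho$ and the $U_l''$ contribute at most $CN^{-1}\int|\tilde g|^2\gamma^{-2}$.

(iii) *Distinct indices.* We use decoupling by random partitions; see de la Peña and Giné (1999). Assign each index independently and uniformly to one of $l$ sets $\mathcal I_1,\dots,\mathcal I_l$. Then $U_l'$ is the average over these partitions of

$$l^l\varphi_\varepsilon^{-l}\prod_{a=1}^lS_a,\qquad S_a=N^{-1}\sum_{j\in\mathcal I_a}\zeta_j.$$

By Jensen's inequality it suffices to treat a fixed partition. Let $\tilde H=\tilde g\,\varphi_\varepsilon^{-l}S_2\cdots S_l$. The function $H$ is real and independent of the observations indexed by $\mathcal I_1$, and

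$$E\|H\|_2^2\le N^{1-l}\int|\tilde g|^2|\varphi_\varepsilon|^{-2l}\le C\int|\tilde g|^2\gamma^{-2}.$$

Since $\alpha>\alpha_p$, the Hausdorff–Young inequality bounds $\|f_\varepsilon\|_{\max\{2,p/2\}}$, and hence $\|f_\varepsilon\|_{p/2}$. Also $\mu\le N^\theta$, since $\alpha>1/2$. Apply Lemma 4.1 conditionally on $H$ to the function with Fourier transform $\tilde HS_1$. This gives the required bound. □

**Proof of Theorem 2.1.** Let $\lambda=2^J$ and $f_\lambda=\sum_{j\le J}\Delta_jf_X$. Then $\|f_\lambda-f_X\|_p\le C\lambda^{-\beta}$ and $\|f_\lambda\|_1\le C_K$. With $f_Y=f_X*f_\varepsilon$ and $\tilde H=K(\cdot/\lambda)\widehat\psi$,

$$\widehat f_X-f_\lambda=F+Z[f_\lambda],\qquad F=n^{-1}\sum_{j=1}^n\{H(\cdot-Y_j)-H*f_Y\}.$$

Put $s=\max\{p,2\}$. Lemma 2.1 gives $E\|H\|_2^2\le C\lambda^{2\alpha+1}$. Moreover, $\|f_Y\|_{s/2}\le\max\{1,\|f_X\|_p\}\le C$. By Lemma 4.1, applied conditionally on the error sample,

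$$E\|F\|_s^2\le C\lambda^{2\alpha+1}/\bar n\le C\lambda^{-\beta r_+}.\tag{4.2}$$

Let $a_j=2^{j\beta}\|\Delta_jf_X\|_p$ and $\kappa'=\kappa-(2/p-1)_+$. For $p\le2$, use (4.1) to pass from $L_p$ to $L_2$. For $p>2$, use $\|g\|_2^2\le\|g\|_1^{2-p'}\|g\|_p^{p'}$ and $\|\Delta_jf_X\|_1\le2C_K$. In both cases

$$2^{j(2\alpha+\kappa')}\|\Delta_jf_X\|_2^2\le C2^{j\nu}a_j^{r_-}.\tag{4.3}$$

Suppose first that $p<\infty$. Then

$$E\|Z[f_\lambda]\|_s^2\le CN^{-1}\int|\tilde f_\lambda(\omega)|^2(1+|\omega|)^{2\alpha+\kappa'}d\omega.$$

For $p\le2$ this follows from Lemma 2.1. For $p>2$ in setting (I) it follows from Lemma 2.1 and the Sobolev embedding $H^{1/2-1/p}(\mathbb R)\subset L_p$. For $p>2$ in setting (II) it is Lemma 2.2, which applies because $2\beta+\nu_+\ge2\alpha+\beta(2-p')>2\alpha$.

The spectra of the $\Delta_jf_X$ have bounded overlap. Hence (4.3) and (A) give

$$E\|Z[f_\lambda]\|_s^2\le CN^{-1}\sum_{j\le J}2^{j\nu}a_j^{r_-}\le C\lambda^{\nu_+}/N.$$

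Suppose now that $p=\infty$, so that $\nu\ne0$. In setting (I), Lemma 2.1, (4.1) and (4.3) give $E\|Z[\Delta_jf_X]\|_\infty^2\le C2^{j\nu}/N$. In setting (II), Lemma 2.2 gives the same bound multiplied by $j+1$. Summing the square roots over $j\le J$, we obtain $E\|Z[f_\lambda]\|_\infty^2\le C\lambda^{\nu_+}/\bar N$.

Together with (4.2) and the choice of $\lambda$, this shows in all cases that

$$E\|\widehat f_X-f_\lambda\|_s^2\le C\lambda^{-\beta r_+}.$$

For $p\ge2$ the proof is complete. For $p<2$, the projection does not increase the $L_2$-distance to $f_\lambda$, and $\|f_X^*-f_\lambda\|_1\le2C_K$. From $\|g\|_p\le\|g\|_1^{1-2/p'}\|g\|_2^{2/p'}$ and Jensen's inequality,

$$E\|f_X^*-f_\lambda\|_p^2\le C\big(E\|\widehat f_X-f_\lambda\|_2^2\big)^{2/p'}\le C\lambda^{-2\beta}.\qquad\square$$

**Proof of Lemma 3.1.** We multiply dilates of one polynomial, a classical device in the Wiener algebra; see Kahane (1970). Fix an integer $J\ge1/(2\theta)$, and let $h\ge1$ be the largest power of two with $h^J\le B$.

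The Rudin–Shapiro polynomial of degree $h-1$ has coefficients $\pm1$ and modulus at most $\sqrt{2h}$ on the unit circle (Rudin 1959). Let $P$ be this polynomial divided by $\sqrt{2h}$, and put

$$\Pi(z)=\prod_{a=1}^JP(z^{h^{a-1}}),\qquad u_t(z)=\sum_{a=1}^Jt_aP(z^{h^{a-1}}).$$

Both have degree at most $h^J-1$. By uniqueness of base-$h$ expansions, $\Pi$ has $h^J$ coefficients, each of modulus $(2h)^{-J/2}\le B^{-1/2}$. In particular $|\Pi|_2^2=2^{-J}$.

On $\{t\in\mathbb C^J\mid\sum|t_a|<1/2\}$ consider

$$F(t)=\sum_j\big((1-u_t)^{-1}\big)_j\Pi_j.$$

This function is holomorphic, it is bounded by $2$, and

$$\partial_1\cdots\partial_JF(0)=J!\,|\Pi|_2^2=J!\,2^{-J}.$$

By Montel's theorem, the functions with these three properties form a compact family, which does not depend on $h$. No member vanishes identically on the cube $[0,\eta/J]^J$. Therefore the maximum of $|F|$ on this cube is at least some $c_*(J,\eta)>0$. Let $u=u_t$ at a maximizing point. Then $|u|_*\le\eta$ and $|u|_1\le\sqrt h\le B^\theta$.

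The first inequality in (3.1) follows from Hölder's inequality, since $|\Pi|_{s'}\le B^{1/2-1/s}$ for the conjugate exponent $s'$. For the second, note that $yu^a$ has at most $2^aB$ nonzero coefficients and $|yu^a|_2\le8^{-a}|y|_2$. Hence $|yu^a|_s\le2^{-a}B^{1/s-1/2}|y|_2$. This covers $l=0$. For $l\ge1$, insert it into $R^l=\sum_{a\ge0}\binom{l+a-1}{a}u^a$. □

The proof of Theorem 3.1 needs two more lemmas. The first is a Varshamov–Gilbert bound with control of all powers.

**Lemma 4.2.** *Let $0<\vartheta\le1$. For $m=1$ and for all sufficiently large integers $m$, there are real polynomials $Q_0,\dots,Q_M$ of degree less than $m$, with $M\ge2$ and $\log M\ge m/10$, such that for $l\ge1$ and $k\ne k'$*

$$|Q_k|_*\le m^\vartheta,\qquad|Q_k^l|_\infty\le m^{-1/2+\vartheta(l-1)},\qquad|Q_k-Q_{k'}|_p\ge\tfrac12m^{1/p-1/2}.$$

*Proof.* For $m=1$ take $0,1,-1$. Otherwise let $Q$ have $m$ independent symmetric coefficients $\pm m^{-1/2}$. By Salem and Zygmund (1954), $|Q|_*=O_P(\sqrt{\log m})$. Thus $|Q|_*\le m^{\vartheta/2}$ with probability tending to one. This implies the bound on $|Q^l|_\infty$ for all $l\ge2+1/\vartheta$. The case $l=1$ is trivial.

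Let $2\le l<2+1/\vartheta$, and let $\xi$ be the $j$th coefficient of $Q^l$. A tuple $(j_1,\dots,j_{2l})$ contributes to $E\xi^2$ only if its entries can be matched in equal pairs. For each matching, the nontrivial equation $j_1+\dots+j_l=j$ leaves at most $m^{l-1}$ tuples. Hence $E\xi^2\le C/m$.

A polynomial $\xi$ of degree at most $l$ in independent signs satisfies $E|\xi|^s\le(s-1)^{sl/2}(E\xi^2)^{s/2}$ for $s\ge2$ (Bonami 1970). Taking $s=2/\vartheta$ gives $P(|\xi|>m^{-1/2+\vartheta})\le Cm^{-2}$. There are only $O(m)$ such coefficients. So, for large $m$, at least $2^{m-1}$ sign vectors have the first two properties.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ vectors. Greedy selection therefore yields at least $e^{m/8}/2$ good vectors at mutual distance at least $m/4$. These have the third property. □

We now set up a passage from sequences to functions. Let $w$ be the density with $\tilde w(\omega)=(1-|\omega|)_+e^{-|\omega|}$. It is the convolution of the Fejér and Cauchy densities, so $w(x)\asymp(1+|x|)^{-2}$. Put $w_\sigma=\sigma^{-1}w(\cdot/\sigma)$. For $\sigma\ge1$ its Besov norm is $\sigma^{-1/p'}\|w\|_p$. Fix $\sigma_0\ge1$ such that this is at most $L/2$ for $\sigma\ge\sigma_0$. Fix also $0<\eta\le1/8$ with $1-3\eta\ge d$ and $1+(2+2^\alpha)\eta\le D$.

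Let $\phi$ be a Meyer scaling function. It is a real Schwartz function with orthonormal integer translates and spectrum in $[-5,5]$. For $1\le W\le\lambda$ and real summable $v$, define

$$Tv(x)=2\cos(20\lambda x)\sum_jv_jW\phi(Wx-j).$$

For $\omega>0$ and $t=(\omega-20\lambda)/W$ we have $\widetilde{Tv}(\omega)=\tilde\phi(t)v(e^{it})$. Let $T'v$ be the real function with

$$\widetilde{T'v}(\omega)=\gamma(\omega)K(t/5)v(e^{it}),\qquad\omega>0.$$

Both functions have spectrum in $\{10\lambda\le|\omega|\le30\lambda\}$. Each derivative of $t\mapsto\lambda^\alpha\gamma(20\lambda+Wt)$ is bounded on $[-10,10]$, uniformly in $W$ and $\lambda$. Integration by parts therefore gives

$$|Tv|+\lambda^\alpha|T'v|+\lambda^\alpha|f_\gamma*Tv|\le C\Lambda v,\qquad\Lambda v(x):=\sum_j\frac{|v_j|\,W}{(1+|Wx-j|)^4}.\tag{4.4}$$

Products of two functions $\phi(Wx-j)$ have spectrum in $[-10W,10W]$. Together with orthonormality, this gives $v_j=\int Tv(x)\cos(20\lambda x)\phi(Wx-j)\,dx$. Both this linear map and $T$ are bounded directly for the exponents $1$ and $\infty$, and interpolation yields

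$$\|Tv\|_p\asymp W^{1/p'}|v|_p.\tag{4.5}$$

In the same way, $\|\sum_jv_jw_{1/W}(\cdot-j/W)\|_p\le CW^{1/p'}|v|_p$. Note also that a function $g$ with spectrum in $[-30\lambda,30\lambda]$ has Besov norm at most $C\lambda^\beta\|g\|_p$.

Finally, let $m\in\mathbb N$ and $\sigma=m/W$. For $0\le j<m$ we have $w_\sigma(x)\ge c(W/m)(1+|Wx-j|)^{-2}$. Hence, if $v$ is a polynomial of degree less than $m$,

$$\Lambda v\le Cm|v|_\infty w_\sigma,\qquad\int\frac{(\Lambda v)^2}{w_\sigma}\le Cm|v|_2^2.\tag{4.6}$$

**Lemma 4.3.** *There is $\tau_0>0$ with the following property. Let $1\le W\le\lambda$, $m\in\mathbb N$ and $M\ge2$. Let $u,v$ be real Laurent polynomials and $y_0,\dots,y_M$ real polynomials of degree less than $m$. Put*

$$V_k=\frac{v(1-u)}{1-u-y_k},\qquad b_j=\max_k|(V_k)_j|.$$

*Suppose that*

(a) $|u|_*\le\eta$ *and* $\lambda^{-\alpha}m|u|_1\le\tau_0$;

(b) $|y_k|_*\le\tau_0$, $\ \lambda^{-\alpha}m|y_k|_\infty\le\tau_0$ *and* $N\lambda^{-2\alpha}m|y_k|_2^2\le\tau_0\log M$ *for all* $k$;

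(c) $|b|_1+\lambda^\beta W^{1/p'}|b|_p\le C_0$.

*Then, for all $n$ and with $c$ depending also on $C_0$,*

$$\mathcal R_{n,N}(\widetilde{\mathcal F}_\varepsilon)\ge c\,W^{1/p'}\min_{k\ne k'}|V_k-V_{k'}|_p.$$

*If $m\ge W$, the same bound holds for $\mathcal F_\varepsilon$.*

*Proof.* We take $\tau_0\le\eta$. Then $V_k$ is rational without poles on the unit circle, so its coefficients are summable.

(i) *The error densities.* Let $\sigma=m/W$. By (4.4), and by (4.6) applied to a single coefficient and translated,

$$|T'u|\le h:=C\lambda^{-\alpha}m\sum_j|u_j|\,w_\sigma(\cdot-j/W).$$

For small $\tau_0$, (a) and (b) give $\rho:=\int h\le\eta/4$ and $|T'y_k|\le\eta w_\sigma/4$. Hence

$$g_k=(1-\eta)\{f_\gamma-T'(u+y_k)\}+(\eta-\rho)w_\sigma+h$$

is a density, and $g_k\ge\eta w_\sigma/2$. For $\omega>\lambda$,

$$\tilde g_k(\omega)=(1-\eta)\gamma(\omega)\{1-K(t/5)(u+y_k)(e^{it})\},$$

so that $(1-3\eta)\gamma\le|\tilde g_k|\le(1+2\eta)\gamma$. For $|\omega|\le\lambda$,

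$$\tilde g_k(\omega)=(1-\eta)\gamma(\omega)+\tilde w(\sigma\omega)\{\eta-\rho+\rho\zeta(\omega)\},$$

where $|\zeta|\le1$ and $\zeta$ does not depend on $k$. The real part is at least $(1-\eta)\gamma(\omega)$. Thus $g_k\in\widetilde{\mathcal F}_\varepsilon$.

If $m\ge W$, the last summand vanishes for $|\omega|>1$, and its modulus is at most $2^\alpha\eta\gamma(\omega)$. In that case $g_k\in\mathcal F_\varepsilon$.

(ii) *The target densities.* By (4.4) there is $C_1$ with $|TV_k|\le C_1\sum_jb_jw_{1/W}(\cdot-j/W)$ for all $k$. Put

$$f_k=(1-c_0C_1|b|_1)w_{\sigma_0}+c_0\Big\{C_1\sum_jb_jw_{1/W}(\cdot-j/W)+TV_k\Big\}.$$

The function in braces is nonnegative, has integral $C_1|b|_1$, and has Besov norm at most $C\lambda^\beta W^{1/p'}|b|_p$. By (c), $f_k\in\mathcal F_X$ for a small constant $c_0>0$.

(iii) *Closeness of the experiments.* For $|\omega|\le\lambda$, neither $\tilde f_k$ nor $\tilde g_k$ depends on $k$. For $\omega>\lambda$, since $K(t/5)=1$ on the support of $\tilde\phi$,

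$$\tilde f_k(\omega)\tilde g_k(\omega)=c_0(1-\eta)\gamma(\omega)\tilde\phi(t)\,v(e^{it})\{1-u(e^{it})\}.$$

Hence $f_k*g_k$ does not depend on $k$. Let $P_k$ be the law of all observations under $(f_k,g_k)$. By (4.4), (4.6) and (b), the Kullback–Leibler divergences satisfy

$$\mathrm{KL}(P_k,P_0)\le N\int\frac{(g_k-g_0)^2}{g_0}\le CN\lambda^{-2\alpha}m|y_k-y_0|_2^2\le\frac{\log M}{10},$$

if $\tau_0$ is small enough.

(iv) *Conclusion.* We use the following form of Theorem 2.5 in Tsybakov (2009). If $M+1\ge3$ parameters are $2\delta$-separated and $\mathrm{KL}(P_k,P_0)\le(\log M)/10$ for all $k$, then every estimator errs by at least $\delta$, under some $P_k$, with probability bounded below by a positive absolute constant. By (4.5), $\|f_k-f_{k'}\|_p\ge cW^{1/p'}|V_k-V_{k'}|_p$, and the lemma follows. □

**Proof of Theorem 3.1.** We apply Lemma 4.3, always with $m\ge W$ in setting (II). Below, $\tau>0$ is a sufficiently small constant, chosen after $\theta$ and $c_*$.

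(i) *The case $p\ge2$, $\nu\le0$.* Take $\lambda=W=m=1$, $u=0$, $v=1$ and $y_k\in\{0,\pm\tau N^{-1/2}\}$. Then $V_k=1/(1-y_k)$, conditions (a)–(c) hold, and we obtain the bound $cN^{-1/2}$.

(ii) *The case $p\ge2$, $\nu>0$.* Let $\lambda=\bar N^{1/(2\beta+\nu)}$, and choose $W$ and $m$ as follows:

- in setting (I), $W=\lambda$ and $m=1$;
- in setting (II) with $p<\infty$, $W=m=1$;
- in setting (II) with $p=\infty$, $W=m=\lfloor\lambda^{\min\{\alpha/2,\beta,1\}}\rfloor$.

In each case $mW^{2/p-1}=\lambda^{-\kappa}$ and $m\le\lambda^{\alpha/2}$. Put

$$A=W\lambda^{\beta p'},\qquad\delta=\tau A^{1/p-1/2}.$$

Take $u,\Pi,R$ from Lemma 3.1 with $B=A$ and $\theta(1+\beta p')<\alpha/2$. Then (a) holds for large $N$. Let

$$v(z)=A^{-1/2}\Pi(1/z),\qquad G=vR.$$

By Lemma 3.1,

$$|v|_p\le A^{-1/p'},\quad|vR^l|_1\le2^l,\quad|vR^l|_2\le2^lA^{-1/2},\quad|G_0|\ge c_*A^{-1/2}.\tag{4.7}$$

In the first two cases, let $M=2$ and $y_k\in\{0,\pm\delta\}$. In the third case, (4.7) shows that at most $16/c_*^2$ integers $j$ satisfy $|G_j|>|G_0|/2$. We can therefore choose greedily distinct $j_0,\dots,j_M\in\{0,\dots,m-1\}$, with $M\ge cm$, whose nonzero differences avoid these integers. We then let $y_k=\delta z^{j_k}$. In all three cases

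$$|G(y_k-y_{k'})|_\infty\ge\delta|G_0|/2\quad(k\neq k'),\qquad N/\bar N\le C\log M,\qquad(M+1)\delta\le3\tau.$$

Since $2\beta+\nu=2\alpha+\kappa+\beta(2-p')$,

$$N\lambda^{-2\alpha}m\delta^2=\tau^2N\lambda^{-2\alpha-\kappa-\beta(2-p')}=\tau^2N/\bar N.$$

Together with $\delta\le\tau$ and $m\le\lambda^\alpha$, this proves (b).

We have $V_k=\sum_{l\ge0}vR^ly_k^l$, and each $y_k$ is a monomial. Hence (4.7) gives, for $\tau\le1/4$,

$$|V_k-v|_1\le4\delta,\qquad|V_k-v|_2\le4\delta A^{-1/2},\qquad|V_k-v-Gy_k|_2\le8\delta^2A^{-1/2}.$$

Note that $\delta A^{-1/2}=\tau A^{-1/p'}$ and $\lambda^\beta W^{1/p'}=A^{1/p'}$. Consequently

$$|b|_1\le1+4(M+1)\delta\le4,\qquad|b|_p\le(M+1)^{1/p}\max_k|V_k|_p\le6A^{-1/p'},$$

which proves (c). Finally, for $k\ne k'$,

$$|V_k-V_{k'}|_p\ge\delta A^{-1/2}(c_*/2-16\tau)\ge cA^{-1/p'}.$$

Lemma 4.3 yields the bound $c(W/A)^{1/p'}=c\lambda^{-\beta}$, as claimed.

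(iii) *The case $p<2$.* If $\nu>0$, let $W=\lambda=\lceil N^{1/(\beta p'+\nu)}\rceil$. Let $m=1$ in setting (I) and $m=\lambda$ in setting (II). Put

$$A=\lambda^{1+\beta p'},\qquad v=A^{-1/p'},\qquad\delta=\tau A^{1/2-1/p},$$

where $v$ is regarded as a constant polynomial. Take $u,R$ from Lemma 3.1 with $B=A/m$ and with $\theta$ so small that $\lambda^{-\alpha}mA^\theta\to0$. In setting (II) this is possible because $\alpha>1$.

If $\nu\le0$, take instead

$$W=\lambda=B=1,\qquad A=m=N,\qquad u=0,\qquad R=v=1,\qquad\delta=\tau N^{-1/2}.$$

Then (3.1) holds trivially with $c_*=1$.

In both situations $A=mB\to\infty$, and

$$v\delta A^{1/2}=\tau,\qquad A^{-1/p'}\le v=\lambda^{-\beta}W^{-1/p'}\le1,\qquad N\lambda^{-2\alpha}\delta^2\le\tau^2,\qquad\lambda^{-\alpha}m^{1/2}\delta\le\tau.\tag{4.8}$$

For $\nu>0$, the third relation uses $\lambda^{2\alpha}A^{2/p-1}=\lambda^{\beta p'+\nu}$.

Let $\vartheta=(1/p-1/2)/2$, so that $\delta m^\vartheta\to0$. We apply Lemma 4.3 with $u(z^m)$ in place of $u$ and with $y_k=\delta Q_k$, where the $Q_k$ come from Lemma 4.2. Conditions (a) and (b) follow from these choices and (4.8). Now

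$$V_k(z)=v+\sum_{l\ge1}v\,R^l(z^m)\,y_k(z)^l.$$

The polynomial $y_k^l$ has degree less than $lm$. Hence, for every $k$, the $j$th coefficient of the $l$th summand is bounded in modulus by

$$b_j^{(l)}=v\delta^lm^{-1/2+\vartheta(l-1)}\sum_a|(R^l)_a|\,I(0\le j-am<lm).$$

Split the indicator into $l$ blocks of length $m$. By (3.1) and (4.8), for $s\in\{1,p\}$,

$$|b^{(l)}|_s\le v\delta^lm^{-1/2+\vartheta(l-1)}\,l\,m^{1/s}|R^l|_s\le2l(2\delta m^\vartheta)^{l-1}\tau A^{1/s-1}.\tag{4.9}$$

Summing over $l$ gives $|b|_1\le C$ and $|b|_p\le Cv$, which proves (c).

By (4.9), the summands with $l\ge2$ have total $\ell_p$-norm $o(A^{-1/p'})$. In the summand with $l=1$ the blocks do not overlap. Therefore

$$|vR(z^m)(y_k-y_{k'})|_p=v|R|_p\,|y_k-y_{k'}|_p\ge\tfrac12c_*v\delta A^{1/p-1/2}=\tfrac12c_*\tau A^{-1/p'}.$$

Lemma 4.3 yields the bound $c(W/A)^{1/p'}$. This equals $c\lambda^{-\beta}$ for $\nu>0$ and $cN^{-1/p'}$ for $\nu\le0$. □

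**Proof of Theorem 3.2.** Let $W=\lambda=\bar n^{1/(\beta r_++2\alpha+1)}$. Let $m=\lceil\sigma_0\lambda^{1+\beta p'}\rceil$ for $p<2$ and $m=\lceil\sigma_0\lambda\rceil$ for $p\ge2$, and put $\sigma=m/\lambda$. Define $f_k=w_\sigma+Tv_k$, where

$$v_k=\tau\lambda^{-\beta-1/p'}m^{1/2-1/p}Q_k\quad(p<\infty),\qquad v_k=\tau\lambda^{-\beta-1}z^k\quad(p=\infty).$$

For $p<\infty$, the polynomials $Q_0,\dots,Q_M$ come from Lemma 4.2 with $\vartheta=1$. For $p=\infty$ we take $0\le k\le M=m-1$. Direct substitution gives

$$m|v_k|_\infty\le C\tau,\qquad|v_k|_p\le\tau\lambda^{-\beta-1/p'},\qquad n\lambda^{-2\alpha}m|v_k|_2^2\le C\tau^2\log M.$$

For small $\tau$, (4.4)–(4.6) show that $f_k\ge w_\sigma/2$, that $f_k\in\mathcal F_X$, and that $\|f_k-f_{k'}\|_p\ge c\lambda^{-\beta}$ for $k\ne k'$.

Since $\sigma\ge1$, we have $w_\sigma(x-y)\ge cw_\sigma(x)$ for $|y|\le1$. Hence $f_0*f_\gamma\ge cw_\sigma$. The error sample has the same law under all hypotheses, so (4.4) and (4.6) give

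$$\mathrm{KL}(P_k,P_0)\le Cn\lambda^{-2\alpha}m|v_k-v_0|_2^2\le\frac{\log M}{10}$$

for small $\tau$. The theorem now follows as in step (iv) of the proof of Lemma 4.3. □

## References

1. Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335–402.
2. Comte, F. and Lacour, C. (2011). Data-driven density estimation in the presence of additive noise with unknown distribution. *J. Roy. Statist. Soc. B* **73**, 601–627.
3. Dattner, I., Reiß, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* **22**, 143–192.
4. de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.
5. Diggle, P. J. and Hall, P. (1993). A Fourier approach to nonparametric deconvolution of a density estimate. *J. Roy. Statist. Soc. B* **55**, 523–531.
6. Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.
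7. Fan, J. (1993). Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Ann. Statist.* **21**, 600–610.
8. Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37**, 2301–2323.
9. Johannes, J. and Schwarz, M. (2013). Adaptive circular deconvolution by model selection under unknown error distribution. *Bernoulli* **19**, 1576–1611.
10. Kahane, J.-P. (1970). *Séries de Fourier absolument convergentes.* Springer, Berlin.
11. Kappus, J. and Mabon, G. (2014). Adaptive density estimation in deconvolution problems with unknown error distribution. *Electron. J. Statist.* **8**, 2879–2904.
12. Kato, K. and Sasaki, Y. (2018). Uniform confidence bands in deconvolution with unknown error distribution. *J. Econometrics* **207**, 129–161. arXiv:1608.02251.
13. Lepski, O. V. and Willer, T. (2017). Lower bounds in the convolution structure density model. *Bernoulli* **23**, 884–926.
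14. Lepski, O. V. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.* **47**, 233–287.
15. Lounici, K. and Nickl, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.* **39**, 201–231.
16. Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* **7**, 307–330. Also WIAS Preprint 205 (1995).
17. Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* **49**, 1925–1998.
18. Ohrysko, P. (2026). Norm-controlled inversion in measure algebras. arXiv:2609.27714.
19. Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.
20. Rebelles, G. (2016). Structural adaptive deconvolution under $L_p$-losses. *Math. Methods Statist.* **25**, 26–53.
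21. Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10**, 855–859.
22. Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91**, 245–301.
23. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
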